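# A Translation Strategy for the Calmness of Uncertain Linear Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear inequality system can be perturbed as a closed set of coefficient vectors, in the Hausdorff distance, or as an indexed family of such vectors, in the Chebyshev distance. Cánovas, Henrion, López and Parra proved that, for suitable indexations of the nominal set, the two feasible set mappings have the same calmness constants on corresponding neighborhoods. We give a short proof in which no perturbed set is ever indexed. It rests on one observation: a point that is feasible after some perturbation is also feasible after a common translation, of no greater size, of all the nominal coefficient vectors. The argument works for any norm on the coefficient space and for any nominal indexed system whose coefficient vectors have the same closed convex hull as the nominal set.

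## 1 Introduction

Let $CL(\mathbb{R}^{n+1})$ be the family of nonempty closed subsets of $\mathbb{R}^{n+1}$. Each $U\in CL(\mathbb{R}^{n+1})$ determines an *uncertain linear inequality system* in the variable $x\in\mathbb{R}^n$,

$$\{a'x\le b,\ (a,b)\in U\},\tag{1}$$

where the prime denotes transposition. We write $\ell_x(a,b):=a'x-b$, so that $\ell_x$ is a linear functional of the coefficient vector. The *feasible set mapping* of (1) is

$$\mathscr F(U):=\{x\in\mathbb{R}^n\mid \ell_x(u)\le 0\text{ for all }u\in U\}.$$

Its counterpart for a fixed nonempty index set $T$ is

$$\mathscr F^T(\sigma):=\{x\in\mathbb{R}^n\mid \ell_x(\sigma(t))\le 0\text{ for all }t\in T\},\qquad \sigma\in(\mathbb{R}^{n+1})^T.$$

Perturbations of $U$ are measured by the Hausdorff distance, and those of $\sigma$ by the Chebyshev distance.

Our aim is a simpler proof of the central result of Cánovas, Henrion, López and Parra [3]. Fix a nominal set $U_0$ and a point $x_0\in\mathscr F(U_0)$, and let $\sigma_0$ be a selection of the metric projection onto $U_0$. Theorem 3.2 of [3] states that $\mathscr F$ at $(U_0,x_0)$ and $\mathscr F^{\mathbb{R}^{n+1}}$ at $(\sigma_0,x_0)$ have the same calmness constants, on parameter balls of the same radius and the same neighborhood of $x_0$. Theorem 4.1 of [3] extends this to closed index sets containing $U_0$, and to closed index sets whose convex hull is $U_0$.

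The proof in [3] converts each perturbation in one setting into a perturbation with the same feasible set in another. Refining an idea of Chan and Mar [6], it indexes every closed set by means of two composed projections and shows that the distance to the nominal system is preserved. Two further constructions change the index set, one through classes of repeated constraints and one through a choice of convex weights. Beer, Cánovas, López and Parra [1] recall this indexation and develop another one for the Aubin property, which we do not treat.

Calmness, however, tests one feasible point at a time, so it is enough to keep that point feasible. A translation of the nominal system does this, and translations make sense in both settings.

The device of moving coefficient vectors in the direction most favorable to a given point is not new. It underlies the backward error formula of Rigal and Gaches [7] for linear equations. It also underlies the closest antecedent of our argument, the formula of Cánovas, López, Parra and Toledo [4, Lemma 10] for the Chebyshev distance from a system to those having a given feasible point (see also [2, Lemma 1] and [5]). In [3] that formula is invoked only after the equivalences have been proved, in order to compute constants for finite systems. Our contribution is to show that the underlying device proves the equivalences themselves, for both distances at once. We do not use the formula or any other cited result.

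The paper is organized as follows. Section 2 fixes the definitions. Section 3 contains the whole argument (Theorem 3.1). Section 4 reads off Theorems 3.2 and 4.1 of [3] as special cases. Section 5 adopts the norm used in [3], makes the calmness condition explicit, and recovers Theorem 5.1 of that paper.

## 2 Preliminaries

The symbols $\operatorname{cl}$, $\operatorname{conv}$ and $\operatorname{rge}$ denote closure, convex hull and range. The spaces $\mathbb{R}^n$ and $\mathbb{R}^{n+1}$ carry arbitrary norms, both written $\|\cdot\|$. The choice made in [3] is

$$\|(a,b)\|=\max\{\|a\|_*,|b|\},\tag{2}$$

where $\|\cdot\|_*$ is dual to the norm of $\mathbb{R}^n$. We assume (2) only in Example 4.1 and Sect. 5.

### 2.1 Hausdorff and Chebyshev Distances

For $U_1,U_2\in CL(\mathbb{R}^{n+1})$ and $\sigma_1,\sigma_2\in(\mathbb{R}^{n+1})^T$, put

$$e(U_1,U_2):=\sup_{u\in U_1}d(u,U_2),\qquad d_H(U_1,U_2):=\max\{e(U_1,U_2),\,e(U_2,U_1)\},$$

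$$d_\infty(\sigma_1,\sigma_2):=\sup_{t\in T}\|\sigma_1(t)-\sigma_2(t)\|.$$

These quantities may be infinite. For $\varepsilon\in(0,+\infty]$, the open balls of radius $\varepsilon$ for $d_H$, $d_\infty$ and a norm are written $\mathbb B_H(\cdot\,;\varepsilon)$, $\mathbb B_\infty(\cdot\,;\varepsilon)$ and $\mathbb B(\cdot\,;\varepsilon)$. A ball of infinite radius consists of all elements at finite distance from its center.

Given $v\in\mathbb{R}^{n+1}$, let $U+v:=\{u+v\mid u\in U\}$ and $(\sigma+v)(t):=\sigma(t)+v$. From the definitions,

$$d_H(U+v,U)\le\|v\|=d_\infty(\sigma+v,\sigma).\tag{3}$$

### 2.2 Calmness of Multifunctions

Let $Y$ be an extended metric space, $\mathcal M:Y\rightrightarrows\mathbb{R}^n$, and $x_0\in\mathcal M(y_0)$. Let $V$ and $W$ be neighborhoods of $y_0$ and $x_0$. Following [3], we call $\mathcal M$ *calm at $(y_0,x_0)$ with constant $\kappa\ge0$ on $V\times W$* if

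$$d(x,\mathcal M(y_0))\le\kappa\,d(y,y_0)\quad\text{for all }y\in V\text{ and }x\in\mathcal M(y)\cap W.$$

## 3 Calmness via a Translation Strategy

Given $U_0\in CL(\mathbb{R}^{n+1})$, define $\mathscr G:\mathbb{R}^{n+1}\rightrightarrows\mathbb{R}^n$ by

$$\mathscr G(v):=\mathscr F(U_0+v).$$

This mapping allows only those perturbations that add one vector to all the nominal coefficient vectors. The next theorem shows that they already determine the calmness constants and their neighborhoods.

**Theorem 3.1** *Let $U_0\in CL(\mathbb{R}^{n+1})$ and $x_0\in\mathscr F(U_0)$. Let $T$ be a nonempty set and let $\sigma_0\in(\mathbb{R}^{n+1})^T$ satisfy*

$$\operatorname{cl}\operatorname{conv}\operatorname{rge}\sigma_0=\operatorname{cl}\operatorname{conv}U_0.\tag{4}$$

*For any $\kappa\ge0$, any $\varepsilon\in(0,+\infty]$ and any neighborhood $W$ of $x_0$, the following are equivalent:*

*(i) $\mathscr F$ is calm at $(U_0,x_0)$ with constant $\kappa$ on $\mathbb B_H(U_0;\varepsilon)\times W$;*

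*(ii) $\mathscr F^T$ is calm at $(\sigma_0,x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0;\varepsilon)\times W$;*

*(iii) $\mathscr G$ is calm at $(0,x_0)$ with constant $\kappa$ on $\mathbb B(0;\varepsilon)\times W$.*

*Proof* For any $x$ and $v$, the set $\{u\mid\ell_x(u+v)\le0\}$ is closed and convex. By (4), it contains $U_0$ if and only if it contains $\operatorname{rge}\sigma_0$. Hence

$$\mathscr G(v)=\mathscr F(U_0+v)=\mathscr F^T(\sigma_0+v)\quad\text{for all }v.\tag{5}$$

In particular, the three mappings have the same nominal value $\mathscr G(0)$. By (3) and (5), restricting either (i) or (ii) to translates gives (iii).

$(iii)\Rightarrow(i)$. Let $x\in\mathscr F(U)\cap W$ with $\delta:=d_H(U,U_0)<\varepsilon$. Let $v$ minimize $\ell_x$ over the closed ball of radius $\delta$ centered at the origin. Since $U$ is closed, each $u\in U_0$ has some $w\in U$ with $\|w-u\|\le\delta$, and then

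$$\ell_x(u+v)=\ell_x(u)+\ell_x(v)\le\ell_x(u)+\ell_x(w-u)=\ell_x(w)\le0.\tag{6}$$

Thus $x\in\mathscr G(v)$ with $\|v\|\le\delta<\varepsilon$, and (iii) yields $d(x,\mathscr G(0))\le\kappa\|v\|\le\kappa\delta$.

$(iii)\Rightarrow(ii)$. Let $x\in\mathscr F^T(\sigma)\cap W$ with $\delta:=d_\infty(\sigma,\sigma_0)<\varepsilon$, and choose $v$ in the same way. Then (6) holds with $u=\sigma_0(t)$ and $w=\sigma(t)$ for every $t\in T$. So $x\in\mathscr F^T(\sigma_0+v)=\mathscr G(v)$, and again $d(x,\mathscr G(0))\le\kappa\delta$. □

*Remark 3.1* The vector $v$ depends on $x$, and we do not assert that a single translate accommodates all of $\mathscr F(U)$. This dependence is harmless because the calmness inequality is checked separately for each $x$.

## 4 Calmness and the Choice of Indexation

Condition (i) of Theorem 3.1 does not involve $T$ or $\sigma_0$. Comparing different index sets therefore needs no further construction, only a check of (4).

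**Corollary 4.1** *Let $U_0\in CL(\mathbb{R}^{n+1})$, $x_0\in\mathscr F(U_0)$ and $U_0\subset T\subset\mathbb{R}^{n+1}$. Let $\sigma_0:\mathbb{R}^{n+1}\to U_0$ be a selection of the metric projection onto $U_0$. For any $\kappa\ge0$, any $\varepsilon\in(0,+\infty]$ and any neighborhood $W$ of $x_0$, the following are equivalent:*

*(i) $\mathscr F$ is calm at $(U_0,x_0)$ with constant $\kappa$ on $\mathbb B_H(U_0;\varepsilon)\times W$;*

*(ii) $\mathscr F^{\mathbb{R}^{n+1}}$ is calm at $(\sigma_0,x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0;\varepsilon)\times W$;*

*(iii) $\mathscr F^{T}$ is calm at $(\sigma_0|_T,x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0|_T;\varepsilon)\times W$;*

*(iv) $\mathscr F^{U_0}$ is calm at $(\sigma_0|_{U_0},x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0|_{U_0};\varepsilon)\times W$.*

*If $U_0=\operatorname{cl}\operatorname{conv}T_0$ for some $T_0\subset\mathbb{R}^{n+1}$, they are also equivalent to:*

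*(v) $\mathscr F^{T_0}$ is calm at $(\sigma_0|_{T_0},x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\sigma_0|_{T_0};\varepsilon)\times W$.*

*Proof* The map $\sigma_0$ takes values in $U_0$ and fixes every point of $U_0$. So the nominal function has range $U_0$ in (ii)–(iv) and range $T_0$ in (v). In each case (4) holds, and Theorem 3.1 gives the equivalence with (i). □

The equivalence of (i) and (ii) is [3, Theorem 3.2]. The equivalence of (ii)–(v) contains [3, Theorem 4.1], which assumes in addition that $T$ and $T_0$ are closed and that $U_0=\operatorname{conv}T_0$.

Hypothesis (4) cannot be weakened to equality of the nominal feasible sets.

*Example 4.1* Take $n=1$ with the absolute value, the norm (2), and $x_0=0$. Let $U_0=\{(1,0)\}$, let $T$ be a singleton, and let $\sigma_0=(2,0)$. Both systems have feasible set $(-\infty,0]$.

For every $\delta>0$ we have $\delta\in\mathscr F(\{(1,\delta)\})$, so every calmness constant of $\mathscr F$ at $(U_0,0)$ is at least $1$. On the other hand, if $x\in\mathscr F^T(\sigma)$, $0<x<1/2$ and $\delta=d_\infty(\sigma,\sigma_0)$, then $2x\le\delta(x+1)\le3\delta/2$. Thus $3/4$ is a calmness constant of $\mathscr F^T$ at $(\sigma_0,0)$.

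*Remark 4.1* The distance identity of [3, Theorem 3.1] plays no role above. For completeness, here is a condensed form of its verification, for which we claim no novelty. Let $P_U$ be a selection of the metric projection onto $U$, and set $\mathscr I_U(t):=t$ for $t\in U$ and $\mathscr I_U(t):=P_U(P_{U_0}(t))$ otherwise. Then $\mathscr I_{U_0}=P_{U_0}$ and

$$\|\mathscr I_U(t)-\mathscr I_{U_0}(t)\|=\begin{cases}d(t,U_0),&t\in U,\\ d(P_{U_0}(t),U),&t\notin U.\end{cases}$$

The values in the first line have supremum $e(U,U_0)$. Those in the second have the form $d(u,U)$ with $u\in U_0$, and every nonzero number of this form occurs, at $t=u$. Hence $d_\infty(\mathscr I_U,\mathscr I_{U_0})=d_H(U,U_0)$.

## 5 Calmness Constants from Right-Hand-Side Perturbations

In this section $\mathbb{R}^{n+1}$ carries the norm (2), and $U_0$, $x_0$, $T$ and $\sigma_0$ are as in Theorem 3.1. Write $\sigma_0(t)=(\bar a_t,\bar b_t)$ and $[\alpha]_+:=\max\{\alpha,0\}$, and define the residual

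$$r(x):=\sup_{u\in U_0}[\ell_x(u)]_+=\sup_{t\in T}[\bar a_t'x-\bar b_t]_+\in[0,+\infty].$$

The two suprema agree by (4), since $[\ell_x(\cdot)]_+$ is convex and continuous. The quotient in the next statement is the one appearing in [4, Lemma 10].

**Corollary 5.1** *Under the norm (2), conditions (i)–(iii) of Theorem 3.1 are equivalent to*

$$d(x,\mathscr F(U_0))\le\kappa\,\frac{r(x)}{\|x\|+1}\quad\text{for all }x\in W\text{ with }\frac{r(x)}{\|x\|+1}<\varepsilon.\tag{7}$$

*Proof* We have $x\in\mathscr G(v)$ if and only if $\sup_{u\in U_0}\ell_x(u)\le-\ell_x(v)$. The maximum of $-\ell_x(v)$ over $\|v\|\le\delta$ is $\delta(\|x\|+1)$. So if $r(x)<+\infty$, the least norm of a vector $v$ with $x\in\mathscr G(v)$ is $r(x)/(\|x\|+1)$, and otherwise no such $v$ exists. Thus (7) restates (iii). □

Now let only the right-hand side vary. For $b\in\mathbb{R}^T$, a space we equip with the supremum distance, put

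$$\mathscr F^T_{\bar a}(b):=\{x\in\mathbb{R}^n\mid\bar a_t'x\le b_t\text{ for all }t\in T\}.$$

**Corollary 5.2** *Under the norm (2), assume that $\mathscr F^T_{\bar a}$ is calm at $(\bar b,x_0)$ with constant $\kappa$ on $\mathbb B_\infty(\bar b;+\infty)\times W$. Let $0<\eta<+\infty$ and $W_\eta:=W\cap\mathbb B(x_0;\eta)$. Then $\kappa(\|x_0\|+1+\eta)$ is a calmness constant for $\mathscr F^T$ at $(\sigma_0,x_0)$ on $\mathbb B_\infty(\sigma_0;+\infty)\times W_\eta$, and for $\mathscr F$ at $(U_0,x_0)$ on $\mathbb B_H(U_0;+\infty)\times W_\eta$.*

*Proof* Let $x\in W_\eta$ with $r(x)<+\infty$. Then $x$ is feasible for the right-hand side $(\bar b_t+r(x))_{t\in T}$, and $\mathscr F^T_{\bar a}(\bar b)=\mathscr F(U_0)$ by (5). Therefore

$$d(x,\mathscr F(U_0))\le\kappa\,r(x)\le\kappa(\|x_0\|+1+\eta)\,\frac{r(x)}{\|x\|+1}.$$

Apply Corollary 5.1 with $\varepsilon=+\infty$. □

*Remark 5.1* When $T$ is finite, the Chebyshev balls of infinite radius are the whole parameter spaces, and the assertion about $\mathscr F^T$ is [3, Theorem 5.1]. The last estimate above is the one used there.
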